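\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\bin}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\qry}{\mathsf{qry}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\fold}{\mathsf{fold}}
\newcommand{\Lin}{\mathsf{Linearize}}
\newcommand{\Amp}{\mathsf{Amplify}}
\newcommand{\Shr}{\mathsf{Shrink}}
\newcommand{\bs}{\mathbf{s}}

\title{How to Oversee a Sequential Agent:\\
Doubly-Efficient Proofs for Robust Bounded-Space\\
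Computation with Fully Adaptive Oracle Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An AI agent that consults a human or a database usually chooses each question after seeing the previous answer. Chen, Kalai, and Xi showed that a single prover can certify an oracle-aided computation if it is \emph{robust}, that is, if a small fraction of wrong answers cannot change its output. However, their statistically sound protocol pays for every round of adaptivity and saves nothing for a sequential agent. The other known protocols use cryptography or rewind the prover.

We remove the dependence on adaptivity for computations of bounded space. Consider a deterministic time-$T$, space-$S$ machine that makes $\ell$ arbitrarily adaptive queries and tolerates an $\eps\ge1/\ell$ fraction of wrong answers. For every constant $\gamma>0$, we give an unconditionally sound interactive proof with a $\poly(T)$-time prover, $O(1/\eps)$ verifier queries, and communication $\tO(\eps\ell+S/\eps)+T^\gamma\poly(S)$. The verifier's time obeys the same bound, plus a term nearly linear in the input length.

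The protocol needs robustness only on rejected inputs. For protocols with this guarantee, and machines that spend $\poly(S)$ time per query, we determine what it would take to do better. Up to $\poly(S)$ factors, the product of verifier queries and prover communication can be made polynomially smaller than $\ell$ if and only if all of $\NP$ has statistically sound batch proofs with polynomial savings.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

AI systems are increasingly run as agents. An agent works through a long sequence of steps, gathers outside information along the way, and uses what it learns to decide what to do next. A supervisor who wants to trust the result cannot afford to repeat the run.

Consider, for example, an agent that revises an engineering design over a million steps. It keeps a short set of working notes. At each step it puts a yes-or-no question to an expert, updates the notes, and chooses the next question. We would like to check its final verdict while consulting the expert only a few times and reading much less than the full record.

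Formally, the expert is an \emph{oracle}, and we want an interactive proof that \emph{relativizes}: it should work whatever the oracle is. It should also be \emph{doubly efficient}, with an honest prover that runs in time polynomial in that of the computation and a verifier that runs much faster. Debate \cite{ICA18,BIP24} achieves this with two competing provers, provided that one of them is honest. With one prover it is impossible in general, since the outcome may hinge on one false answer that the verifier never inspects \cite{BCG25}.

Chen, Kalai, and Xi \cite{CKX26} got around this obstacle by considering \emph{$\eps$-robust} computations, whose output survives an $\eps$ fraction of wrong oracle answers. For a circuit of depth $D$ whose $\ell$ queries fall into $d$ adaptive levels, they give a statistically sound proof in which the verifier makes $\tO(d/\eps)$ queries and runs in time $\tO(d(\eps\ell D+1/\eps+n))$ on inputs of length $n$. Since $D\ge d$, this time bound is at least $d^{3/2}\sqrt\ell$, so it gives no savings once $d\ge\ell^{1/3}$. The agent in our example has $d=\ell$.

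Arbitrary adaptivity can be handled if the prover cannot break cryptography \cite{CKX26,GK26}, or if the verifier can erase the prover's memory by rewinding it \cite{GKRX26}. Both are assumptions about the system that is being supervised. This leaves the following question.

\begin{center}
\emph{Can a robust sequential computation be verified efficiently\\ with no assumption about a dishonest prover?}
\end{center}

\subsection{Our Results}

We answer this question positively for computations of bounded space. We model the agent as a deterministic oracle machine with time $T$, space $S$, and $\ell$ queries. Time- and space-bounded oracle machines are also studied in \cite{BIP24,GK26}. Some restriction of this kind is needed with present knowledge, because doubly-efficient proofs for general computations are unknown even without an oracle.

\paragraph{A proof system for fully adaptive queries.}
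For every $\eps\in[1/\ell,1]$ and constant $\gamma>0$, Theorem~\ref{thm:main} gives a public-coin, statistically sound proof for $\eps$-robust machines with a $\poly(T)$-time prover,
\[
O(1/\eps)\text{ verifier queries},\qquad\text{and}\qquad
\tO(\eps\ell+S/\eps)+T^\gamma\poly(S)\text{ communication}.
\]
The protocol has $\polylog(T)$ rounds. None of these bounds depends on how the queries depend on one another. The dependence on $\eps$ and $\ell$ is the one that \cite{CKX26} obtain for \emph{nonadaptive} queries, and the additive term $T^\gamma\poly(S)$ comes from delegating oracle-free computations \cite{RRR16}. For instance, if $T=\poly(\ell)$, $S=\polylog(\ell)$, and $\eps\ge\ell^{-1/2}$, then a run with $\ell$ sequential queries can be verified in time $\tO(\sqrt\ell+n)$. The theorem does not cover wide, shallow circuits, so it complements the results of \cite{CKX26} for those. Table~\ref{tab:overview} gives a comparison.

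\paragraph{An equivalence with batch proofs.}
Our protocol is complete whenever the machine accepts, and sound whenever acceptance would require more than $\eps\ell$ wrong answers. Suppose that $\eps$ is constant and the machine spends $\poly(S)$ time per query. Up to $\poly(S)$ factors, we then get $\ell^a$ queries and $\ell^{1-a}$ communication for every $a\in[0,1/2]$. Debate and cryptographic arguments make both quantities small at once, and one may ask whether a statistically sound proof can do the same.

Theorem~\ref{thm:equiv} shows that all such machines have protocols with this guarantee, polynomial-time parties, $\ell^a$ queries, and $\ell^b$ prover communication for some $a+b<1$ \emph{if and only if} every $\NP$ relation has a statistically sound batch proof with polynomial savings. The existence of such batch proofs is a well-known open problem, and there is evidence against it \cite{BKPRV24}. The equivalence does not address protocols that are complete only on robustly accepted inputs.

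\begin{table}[t]
\centering\small
\caption{Single-prover protocols for $\eps$-robust computations with $\ell$ oracle queries. Bounds from earlier work suppress the query length and the security parameter. The verifier of \cite{GKRX26} also uses preprocessing.}
\label{tab:overview}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llccc}
\toprule
Protocol & Soundness & Verifier time & Queries & Computation\\
\midrule
\cite{CKX26} & computational & $\tO(1/\eps+n)$ & $O(1/\eps)$ & uniform circuits\\
\cite{GK26} & computational & $\poly(n,S,1/\eps)$ & $\tO(1/\eps)$ & space $S$\\
\cite{GKRX26} & needs rewinding & $\tO(1/\eps+n)$ & $O(1/\eps)$ & circuits\\
\cite{CKX26} & statistical & $\tO(d(\eps\ell D+1/\eps+n))$ & $\tO(d/\eps)$ & depth $D$, $d$ levels\\
\midrule
Thm.~\ref{thm:main} & statistical & $\tO(\eps\ell+S/\eps+n)+T^\gamma\poly(S)$ & $O(1/\eps)$ & space $S$\\
\bottomrule
\end{tabular}
\end{table}

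\paragraph{Outline of the paper.}
Section~\ref{sec:tech} explains the main ideas, and Section~\ref{sec:prelims} sets up the model and tools. We construct the proof system in Section~\ref{sec:main} and prove the equivalence in Section~\ref{sec:equiv}. Section~\ref{sec:conclusion} lists open questions.

\subsection{Related Work}

\paragraph{Relativizing proofs for oversight.}
Our starting point is \cite{CKX26}. Goldwasser and Kalai \cite{GK26} study robust bounded-space oracle machines under essentially the same one-sided condition as ours. From sub-exponential LWE, they construct privately verifiable non-interactive and incremental arguments, even for nondeterministic machines. Guan, Kalai, Rothblum, and Xi \cite{GKRX26} obtain a linear-time prover without cryptography, in a model where the prover can be rewound. If the oracle signs its answers, then computationally sound verification does not need robustness \cite{CGY26,GK26}.

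\paragraph{Proofs of proximity.}
An interactive proof of proximity (IPP) shows that a fixed string is close to having some property \cite{RVW13}. Rothblum and Rothblum \cite{RR20} achieve $O(1/\eps)$ queries and $\tO(\eps\ell)$ communication for low-depth properties of $\ell$-bit strings. Berger, Goyal, Hong, and Kalai \cite{BGHK25} extend their protocol to a row-wise distance on matrices. We use the folding operation of these works, but our distance is not measured from a fixed string and needs a different analysis. Goldreich, Gur, and Rothblum \cite{GGR18} use checkpoints to build proofs of proximity for read-once branching programs. Their communication can be much smaller than ours, but their verifier decides reachability in the program, which here has $2^{\Theta(S)}$ states.

\paragraph{Delegation and batch verification.}
We use the protocols of \cite{GKR15,RRR16} as black boxes. Sending a checksum that leaves at most one nearby candidate, and then refuting that candidate, is a technique from \cite{RRR16,RRR18,BGHK25,CHKX26,CKX26}. Our use of random evaluations before each fold also resembles out-of-domain sampling in Reed--Solomon proximity tests \cite{BGKS20,ACFY25}, where the prover is bound to long messages that the verifier can query. Statistically sound batch proofs are known for $\NP$ statements with unique witnesses \cite{RRR16,RRR18,RR20}. For all of $\NP$, they would imply a form of statistical witness indistinguishability that is not known to be achievable \cite{BKPRV24}. One direction of our equivalence adapts the idea of hiding a witness in parities from the IPP lower bound of Kalai and Rothblum \cite{KR15}. The other uses the checkpoint test of \cite{GGR18}.

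\section{Technical Overview}\label{sec:tech}

In this section we ignore polylogarithmic factors and the cost of delegating oracle-free computations.

\subsection{Proof system for fully adaptive computation}

\paragraph{A starting point: checkpoints.}
If the queries are nonadaptive, their true answers form a fixed string, and an IPP can show that this string is close to an accepting one. With adaptive queries, one wrong answer can change all later queries. An answer string with a single error may therefore be far from the true one in Hamming distance. Moreover, the verifier cannot locate the millionth query without knowing the earlier answers.

Checkpoints give some access. The prover cuts the run into $K$ segments of $w=\ell/K$ queries and sends the configuration at the start of each. The answers now form a $K\times w$ matrix, any row of which the verifier can compute with $w$ queries.

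\paragraph{First attempt.}
We could treat each row as one symbol and apply a row-wise IPP \cite{BGHK25}. The communication would be about $\eps\ell+KS$, and the verifier would read $1/\eps$ whole rows using $w/\eps$ queries. Balancing these costs gives about $\ell^{2/3}$ for small $S$. Whole rows are read because this distance cannot distinguish a row with one error from a row that is wrong throughout.

We will count errors instead. Call a statement about the matrix \emph{$r$-far} if no matrix with at most $r$ errors satisfies it. Error counts add up over rows, and only $2^{\tO(r)}$ matrices have at most $r$ errors. These two facts replace the use of Hamming distance.

\paragraph{Increasing the distance.}
An $r$-far statement can be made $R$-far, for $R\gg r$, as follows. The prover sends a random linear fingerprint of the matrix, of length $\tO(R)$. At most one matrix with at most $R$ errors matches it. If this candidate satisfies the statement, it has more than $r$ errors, and $O(Kw/r)$ spot checks will find one. The original statement, the spot checks, and the fingerprint together are thus $R$-far. Oracle-free delegation converts them into linear claims.

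\paragraph{Our fix: sample before each fold.}
The main step discards half of the rows while keeping a $1/\polylog$ fraction of the distance. We repeatedly \emph{fold} the matrix, replacing the two halves of each row by a random affine combination, until one column remains and the prover can send it. We would like the folded claims to remain false for the folds of all matrices with few errors. This can fail, since a matrix with many errors may have the same fold as a matrix with few.

The failures, however, form a small set. Call a matrix \emph{exceptional} if it has this behavior for two different folding coefficients. Two folds determine a matrix, so only $2^{\tO(R)}$ matrices are exceptional, and another fingerprint leaves at most one of them. If it satisfies the claims, then it requires more than $R$ errors. When $R\gg w$, these errors are spread over many rows.

Before folding, the verifier therefore samples a small fraction of the rows and asks for their fingerprint. If the prover answers according to the remaining exceptional matrix, we obtain a far statement about the sampled rows alone, which is our goal. If the prover answers differently, it has ruled out the last exceptional matrix, and the fold is safe. We keep the samples from all stages, so the verifier need not know which case occurred.

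\paragraph{Complexity analysis.}
After discarding half of the rows, we cut each remaining row in two with a new checkpoint. We again have $K$ rows, now of half the width, and we restore the lost distance with $K$ spot checks. Taking $K$ about $1/(\eps\log\ell)$, the logarithmically many iterations use $O(1/\eps)$ queries in total. The fingerprints cost $\tO(\eps\ell)$ bits, and the checkpoints and spot checks cost $\tO(S/\eps)$.

\subsection{Equivalence with batch proofs}

To batch $k$ statements, consider a machine that reads their witnesses one at a time, obtaining each witness bit as the parity of $B$ oracle bits. The batch verifier announces a random oracle. The prover inserts its witnesses by privately changing at most one bit in each block, and a verifier with far fewer than $B$ queries is unlikely to notice. If some statement is false, the machine rejects all answer strings, so soundness is preserved. Thus a protocol with $q$ queries and communication well below $\ell/q$ is a nontrivial batch proof.

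Conversely, a batch proof can show that every two consecutive checkpoints are connected by \emph{some} answer string. After that, testing one random answer in each of a few random segments is sound.

\section{Preliminaries}\label{sec:prelims}

Logarithms are to base two, and $\tO(\cdot)$ hides $\polylog(T)$ factors. We fix an explicit field $\FF$ of characteristic two with $40T^2\le|\FF|\le\poly(T)$. All matrices have at most $T$ entries, and their dimensions are powers of two.

\subsection{Oracle-Aided Computation and Robustness}

An \emph{oracle} is a function $O:\bin^*\to\bin$. An \emph{oracle machine} $M$ is a deterministic Turing machine with a read-only input tape, work tapes, and a query tape. An input $x\in\bin^n$ comes with bounds $T,S,\ell$ known to both parties, where $n,S,\ell\le T$, $\ell\ge2$, and $S\ge\log T$. We assume that, whatever answers it receives, $M$ makes exactly $\ell$ queries, halts within $T$ steps, and has configurations of $S$ bits. A configuration includes the query tape and the head positions, but not $x$.

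For a configuration $s$ that is about to make a query, let $\qry(s)$ be that query. Let $\nxt(s,b)$ be the configuration at the next query, or at halting, after receiving the answer $b$. We make both functions total by returning a default value if $s$ is malformed or the simulation exceeds the bounds. Neither function uses the oracle.

\begin{definition}[Errors]\label{def:errors}
For $s\in\bin^S$ and $u\in\FF^w$, the \emph{run from $s$ on $u$} is given by $s^{(1)}=s$ and $s^{(p+1)}=\nxt(s^{(p)},u_p)$, where $\nxt$ treats an entry outside $\bin$ as $0$. Position $p$ is an \emph{error} if $u_p\ne O(\qry(s^{(p)}))$. We write $\err_s(u)$ for the number of errors. For $\bs=(s_1,\ldots,s_K)$ and a matrix $Y\in\FF^{K\times w}$ with rows $Y_i$, let $\err_\bs(Y)=\sum_i\err_{s_i}(Y_i)$.
\end{definition}

Exactly one matrix has no errors. It is Boolean, and we call it the \emph{honest matrix} for $\bs$.

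\begin{lemma}\label{lem:count}
For every $\bs$ and integer $r\ge0$, at most $|\FF|^{2r}$ matrices $Y\in\FF^{K\times w}$ have $\err_\bs(Y)\le r$.
\end{lemma}
\begin{proof}
A matrix is determined by the positions and values of its errors, since its other entries can be recovered from left to right using $O$. There are at most $(1+T|\FF|)^r\le|\FF|^{2r}$ such lists.
\end{proof}

\begin{definition}[Robustness]
Count the errors of an answer string $y\in\bin^\ell$ from the first query configuration of $M(x)$. We say that $M^O$ is \emph{$\eps$-robust on $x$} if every $y$ with at most $\eps\ell$ errors leads to the output $M^O(x)$. If this output is $0$, we say that $M^O$ \emph{$\eps$-robustly rejects} $x$.
\end{definition}

\subsection{Interactive Proofs}

\begin{definition}[$\eps$-protocol]\label{def:protocol}
An \emph{$\eps$-protocol} for $M$ is an interactive protocol between a prover and a verifier, both with input $x$ and access to $O$, such that for every $O$ and $x$:
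\begin{itemize}
\item (Completeness.) If $M^O(x)=1$, the honest prover makes the verifier accept with probability at least $2/3$. Completeness is \emph{perfect} if this probability is $1$.
\item (Soundness.) If $M^O$ $\eps$-robustly rejects $x$, no prover, however powerful, makes the verifier accept with probability more than $1/3$.
\end{itemize}
\end{definition}

If $M^O$ is $\eps$-robust on all inputs, an $\eps$-protocol is an interactive proof for its language. An $\eps'$-protocol with $\eps'\le\eps$ is also an $\eps$-protocol. In soundness proofs we take the prover to be deterministic. A verifier that rejects during a subprotocol produces no output.

\subsection{Linear Claims and Fingerprints}

Index a vector $u\in\FF^w$ by $\bin^{\log w}$, and let $\widehat u:\FF^{\log w}\to\FF$ be its multilinear extension. A \emph{linear claim} about $Y\in\FF^{K\times w}$ is a triple $(a,\alpha,v)\in\FF^K\times\FF^{\log w}\times\FF$ asserting that
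\[
\sum_{i=1}^K a_i\,\widehat{Y_i}(\alpha)=v.
\]
For a list $I=(i_1,\ldots,i_g)$ of row indices, possibly with repetitions, $Y_I$ denotes the matrix with rows $Y_{i_1},\ldots,Y_{i_g}$.

\begin{definition}[Fingerprint]
A \emph{key} of length $t$ consists of $t$ independent uniform pairs $(\beta,\alpha)\in\FF\times\FF^{\log w}$. The \emph{fingerprint} of $U\in\FF^{g\times w}$ under this key lists the $t$ values $\sum_{e=1}^g\beta^{e-1}\widehat{U_e}(\alpha)$.
\end{definition}

To \emph{request a fingerprint}, the verifier sends a fresh key and the prover replies with $t$ values. A claimed fingerprint of $Y_I$ is a list of $t$ linear claims about $Y$, with weights $a_i=\sum_{e:\,i_e=i}\beta^{e-1}$.

\begin{lemma}\label{lem:fingerprint}
Two fixed distinct matrices in $\FF^{g\times w}$ have the same length-$t$ fingerprint with probability at most $|\FF|^{-t/2}$.
\end{lemma}
\begin{proof}
Their difference gives a nonzero polynomial in $(\beta,\alpha)$ of total degree at most $g-1+\log w\le T\le|\FF|^{1/2}$. Apply the Schwartz--Zippel lemma to each of the $t$ pairs.
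\end{proof}

\subsection{Delegation Without Reading the Input}

We need two known results about oracle-free computation.

\begin{theorem}[\cite{RRR16}]\label{thm:rrr}
Let a language be decidable in time $T'=\poly(N)$ and space $S'\ge\log N$ on inputs of length $N$. For every constant $\gamma'>0$, it has a constant-round public-coin interactive proof with perfect completeness, soundness error $1/2$, and a $\poly(T')$-time prover. Given query access to a low-degree extension of the input, the verifier runs in time $(T')^{\gamma'}\poly(S')$.
\end{theorem}

A symbol of a low-degree extension is an explicit sum of products over a small field. It can be computed from the input and the query point by logspace-uniform circuits of polynomial size and polylogarithmic depth.

\begin{theorem}[\cite{GKR15}, in the multilinear form used in \cite{RR20}]\label{thm:gkr}
Let $C$ be a logspace-uniform circuit of size $\poly(N)$ and depth $\polylog(N)$ on $N$ bits, where $N$ is a power of two and $|\FF|=N^{\Theta(1)}$. There is a public-coin protocol with a $\poly(N)$-time prover and a $\polylog(N)$-time verifier that never reads the input $u$ and either rejects or outputs a pair $(\zeta,v)$. If $C(u)=1$, the honest prover always produces an output with $\widehat u(\zeta)=v$. If $C(u)=0$, any prover does so with probability at most $1/2$.
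\end{theorem}

\begin{definition}[Efficient test]
An \emph{efficient test} $\Psi$ on $\FF^{K\times w}$ accepts $Y$ if and only if $Y$ is Boolean and $A(x,z,Y)=1$. Here $z$ is a \emph{description} of length at most $\poly(T)$ known to both parties, and $A$ is a fixed oracle-free machine with read-only input, time $\poly(T)$, and space $\poly(S)$.
\end{definition}

Every test below is a conjunction of two kinds of checks. One replays $M$ on answers taken from $Y$ and compares the result with given data. The other evaluates a linear claim. Such tests are efficient, since the checks can be performed one at a time.

From now on, fix a constant $\gamma>0$ and write $\Lambda=T^\gamma\poly(S)$. Hidden constants and polynomials may depend on $M$ and $\gamma$.

\begin{lemma}\label{lem:linearize}
For every efficient test $\Psi$ and $\eta\ge1/|\FF|$, there is a public-coin protocol $\Lin(\Psi)$ in which the verifier either rejects or outputs $O(\log T)$ linear claims, with the following properties.
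\begin{itemize}
\item If the honest prover holds $Y$ with $\Psi(Y)=1$, the verifier outputs claims that $Y$ satisfies.
\item For each fixed $Y\in\FF^{K\times w}$ with $\Psi(Y)=0$ and every prover, the probability that the verifier outputs claims that $Y$ satisfies is at most $\eta$.
\end{itemize}
The protocol has $\polylog(T)$ rounds, communication $\Lambda$, verifier time $\tO(n+|z|+K)+\Lambda$, and prover time $\poly(T)$.
\end{lemma}

\begin{proof}
We give a protocol with error $3/4$ that outputs three claims. The lemma follows by repeating it $O(\log(1/\eta))$ times in sequence. Let $\widehat Y$ be the multilinear extension of $Y$ read row by row. Any equation $\mu\widehat Y(\zeta)=v$ is a linear claim whose weights can be computed in time $\tO(K)$.

First, the verifier sends a uniform point $\zeta$, receives a value $v$, and outputs the claims $\widehat Y(\zeta)=v$ and $\widehat Y(\zeta^2)=v^2$, where squaring is coordinatewise. Let $Y'$ be the entrywise square of $Y$. In characteristic two we have $\widehat Y(\zeta)^2=\widehat{Y'}(\zeta^2)$, and $\zeta^2$ is uniform. If $Y$ is Boolean, then $Y'=Y$ and the honest value satisfies both claims. Otherwise $Y'\ne Y$, and both claims hold with probability at most $\log(Kw)/|\FF|\le1/2$.

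It remains to handle Boolean $Y$. The parties run Theorem~\ref{thm:rrr} for $A$ on $(x,z,Y)$, padded with zeros to length $T^{\Theta(1)}$, with a sufficiently small $\gamma'$. The protocol is public-coin, so the verifier can postpone its queries to the low-degree extension until the end. The prover supplies the answers to these queries, and the verifier rejects if they lead to rejection.

The parties then run Theorem~\ref{thm:gkr} on the circuit that checks the supplied answers. Its input $u$ has length $T^{\Theta(1)}$. The first half holds $Y$, and the second half holds $x$, $z$, the query points, and the answers, with both halves padded by zeros. For the output $(\xi,v')$ we have $\widehat u(\xi)=\mu\widehat Y(\xi')+\nu$, where $\xi'$ consists of the last $\log(Kw)$ coordinates of $\xi$. The verifier computes $\mu$ and $\nu$ in time $\tO(n+|z|)+\Lambda$ and outputs the claim $\mu\widehat Y(\xi')=v'-\nu$.

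Completeness is immediate. If $A(x,z,Y)=0$, then with probability at least $1/2$ the true answers lead to rejection. To avoid it, the prover must supply a false answer. In that case, with probability at least $1/2$, the second protocol rejects or outputs a claim that is false for $Y$.
\end{proof}

\section{A Doubly-Efficient Interactive Proof for Robust Oracle Machines}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $M$ be a deterministic oracle machine with time $T$, space $S$, and $\ell$ arbitrarily adaptive queries. For every $\eps\in[1/\ell,1]$ and constant $\gamma>0$, there is a public-coin $\eps$-protocol for $M$ with perfect completeness and the following parameters:
\begin{itemize}[itemsep=0pt]
\item query complexity $O(1/\eps)$;
\item communication complexity $\tO(\eps\ell+S/\eps)+T^\gamma\poly(S)$;
\item round complexity $\polylog(T)$;
\item verifier running time $\tO(\eps\ell+S/\eps+n)+T^\gamma\poly(S)$; and
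\item prover running time $\poly(T)$.
\end{itemize}
\end{theorem}

As usual, $\sigma$-fold parallel repetition reduces the soundness error to at most $2^{-\sigma}$. We develop two subprotocols and combine them in Section~\ref{sec:full}.

\paragraph{Parameters.}
We may assume that $\ell$ is a power of two. To arrange this, append fewer than $\ell$ queries whose answers are ignored, and rescale $\eps$ so that $\eps\ell$ is unchanged. This does not affect the stated bounds. Let $h$ be the least power of two greater than $\log\ell$, and set
\[
\eta=\frac1{40h^2},\qquad \rho=\lceil4\ln(1/\eta)\rceil.
\]
Since $h\le\ell\le T$, we have $1/|\FF|\le\eta$. Both subprotocols work with $K\times w$ matrices, where $K\ge2h$ and $Kw\le\ell$. At width $w$ they use
\[
R=4h\rho w,\qquad t=26R,\qquad g=\frac{K}{2h},
\]
and all their fingerprints have length $t$.

\begin{definition}[Instances]
An \emph{instance} $(\bs,\Psi)$ of width $w$ is a list of configurations $\bs$, one for each row, together with a predicate $\Psi$ on matrices of width $w$ over $\FF$. It is \emph{true} if the honest matrix satisfies $\Psi$. It is \emph{$r$-far} if no $Y$ with $\err_\bs(Y)\le r$ satisfies $\Psi$. We identify a list of linear claims with its conjunction.
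\end{definition}

On a true instance, the honest prover holds the honest matrix.

\subsection{Increasing the Distance}

\begin{lemma}\label{lem:amplify}
Let $(\bs,\Psi)$ be a $K\times w$ instance, where $\Psi$ is an efficient test with description $z$. The protocol $\Amp$ with parameter $q$ rejects or outputs an instance $(\bs,\Gamma)$, where $\Gamma$ consists of one fingerprint and $O(\log T)$ further linear claims.
\begin{itemize}
\item On a true instance, the honest prover always produces a true instance.
\item On an $r$-far instance, the probability of outputting an instance that is not $R$-far is at most $e^{-qr/(Kw)}+2\eta$.
\end{itemize}
The verifier makes $q$ oracle queries. The communication is $\tO(w+qS)+\Lambda$, and the verifier time is $\tO(w+qS+n+|z|+K)+\Lambda$.
\end{lemma}

\begin{figure}[htbp]
\fbox{\begin{minipage}{0.97\linewidth}
\underline{\textbf{The protocol $\Amp$}}\\[4pt]
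\textbf{Input:} An instance $(\bs,\Psi)$ and a number $q$. We write $Y$ for the prover's matrix.\\[4pt]
\textbf{The protocol:}
\begin{enumerate}[itemsep=2pt]
\item The verifier requests a fingerprint of $Y$.
\item The verifier sends $q$ independent uniform cells $(i_e,p_e)\in[K]\times[w]$. For each $e$, the prover sends the query $\theta_e$ made at that cell and its answer $b_e$. The verifier rejects unless $b_e=O(\theta_e)$ for all $e$.
\item Let $\Psi'(Y)$ assert that $\Psi(Y)=1$ and that, for each $e$, the $p_e$th query in the run from $s_{i_e}$ on $Y_{i_e}$ is $\theta_e$ and $Y_{i_e,p_e}=b_e$. The parties run $\Lin(\Psi')$ with error $\eta$.
\item The verifier outputs $(\bs,\Gamma)$, where $\Gamma$ lists the claims from Steps 1 and 3.
\end{enumerate}
\end{minipage}}
\caption{Increasing the distance by spot checks}\label{fig:amplify}
\end{figure}

\begin{proof}
Figure~\ref{fig:amplify} describes the protocol.

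\paragraph{Completeness.}
The honest matrix passes the spot checks and satisfies $\Psi'$. It therefore satisfies all the output claims.

\paragraph{Soundness.}
Let $B=\{Y:\err_\bs(Y)\le R\}$. By Lemmas~\ref{lem:count} and~\ref{lem:fingerprint}, the fingerprint in Step 1 is injective on $B$ except with probability $|\FF|^{4R-13R}\le\eta$. Suppose it is. If no member of $B$ matches the prover's reply, any output is $R$-far. Otherwise, let $Y^*$ be the only one that does. It is fixed before Step 2, and it suffices to show that it violates a claim from Step 3.

If $\Psi(Y^*)=0$, then $\Psi'(Y^*)=0$. If $\Psi(Y^*)=1$, then $Y^*$ has more than $r$ errors, so some sampled cell is an error except with probability $e^{-qr/(Kw)}$. At such a cell, the query and entry of $Y^*$ cannot equal a pair $(\theta_e,b_e)$ with $b_e=O(\theta_e)$. Thus the verifier rejects or, again, $\Psi'(Y^*)=0$. Lemma~\ref{lem:linearize} then rules out $Y^*$ except with probability $\eta$.

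\paragraph{Efficiency.}
Step 1 costs $\tO(t)=\tO(w)$ bits and Step 2 costs $\tO(qS)$. The description of $\Psi'$ consists of $z$, the spot-check data, and the configurations $s_{i_e}$. Lemma~\ref{lem:linearize} gives the remaining bounds.
\end{proof}

\subsection{Discarding Half of the Rows}

For a matrix $Z$ with left half $Z^0$ and right half $Z^1$, define $\fold_c(Z)=(1-c)Z^0+cZ^1$. This fixes the first variable of each row's multilinear extension to $c$. The map acts on each row separately and is surjective, since $\fold_c(U,U)=U$. For $c\ne c'$, the map
\begin{equation}\label{eq:twofolds}
Z\longmapsto\big(\fold_c(Z),\fold_{c'}(Z)\big)
\end{equation}
is a bijection. Given coefficients $c_1,c_2,\ldots$, write $F_j=\fold_{c_j}\circ\cdots\circ\fold_{c_1}$, with $F_0$ the identity.

\begin{lemma}\label{lem:shrink}
Let $(\bs,\Gamma)$ be a $K\times w$ instance of the form output by $\Amp$. The protocol $\Shr$ rejects or outputs a $(K/2)\times w$ instance $(\bs',\Psi')$, where $\Psi'$ is an efficient test with a description of length $\tO(w)$.
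\begin{itemize}
\item On a true instance, the honest prover always produces a true instance.
\item On an $R$-far instance, the probability of outputting an instance that is not $\rho w$-far is at most $4h\eta$.
\end{itemize}
The verifier makes no oracle queries. There are $O(h)$ rounds, the communication is $\tO(w+K)$, and the verifier time is $\tO(w+KS)$.
\end{lemma}

\begin{figure}[htbp]
\fbox{\begin{minipage}{0.97\linewidth}
\underline{\textbf{The protocol $\Shr$}}\\[4pt]
\textbf{Input:} An instance $(\bs,\Gamma)$ of width $w=2^\kappa$. We write $Y$ for the prover's matrix.\\[4pt]
\textbf{Notation:} At the start of stage $j$, the verifier holds a list $\Gamma_j$ of linear claims about $Z=F_j(Y)$. Initially $\Gamma_0=\Gamma$.\\[4pt]
\textbf{The protocol:}
\begin{enumerate}[itemsep=2pt]
\item For stages $j=0,\ldots,\kappa-1$:
\begin{enumerate}[itemsep=2pt]
\item The verifier requests a fingerprint of $Z$.
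\item The verifier sends a list $I_j$ of $g$ independent uniform row indices and requests a fingerprint of $Z_{I_j}$. Let $\Delta_j$ denote its key and the prover's reply. Let $\Gamma_j^+$ consist of $\Gamma_j$ and the claims from (a) and (b).
\item For each claim $(a,(\alpha_1,\alpha'),v)$ in $\Gamma_j^+$, the prover sends $v_b=\sum_i a_i\widehat{Z^b_i}(\alpha')$ for $b=0,1$. The verifier rejects unless $(1-\alpha_1)v_0+\alpha_1v_1=v$.
\item The verifier sends a uniform $c_{j+1}\in\FF$. For each claim in (c), it puts $(a,\alpha',(1-c_{j+1})v_0+c_{j+1}v_1)$ in $\Gamma_{j+1}$.
\end{enumerate}
\item In stage $\kappa$, the prover sends the column $Z=F_\kappa(Y)$. The verifier rejects unless it satisfies $\Gamma_\kappa$. It then publicly samples a list $I_\kappa$ and a key as in (b), and computes the fingerprint $\Delta_\kappa$ of $Z_{I_\kappa}$ itself.
\item The list $\bs'$ has one block $(s_i)_{i\in I_j}$ for each $j=0,\ldots,\kappa$, followed by copies of $s_1$ to reach length $K/2$. The test $\Psi'$ accepts a Boolean matrix if, for every $j$, its $j$th block $U$ is such that $F_j(U)$ matches $\Delta_j$. The verifier outputs $(\bs',\Psi')$.
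\end{enumerate}
\end{minipage}}
\caption{Sampling rows before each fold}\label{fig:shrink}
\end{figure}

\begin{proof}
Figure~\ref{fig:shrink} describes the protocol. The output is well defined because $(\kappa+1)g\le hg=K/2$. A row that is sampled several times gives several separate rows of the output instance.

\paragraph{Completeness.}
Let $Y$ be the honest matrix. By multilinearity, all checks pass and $F_j(Y)$ satisfies $\Gamma_j$ for every $j$. Block $j$ of the honest matrix for $\bs'$ is $Y_{I_j}$, and $F_j(Y_{I_j})=F_j(Y)_{I_j}$ matches $\Delta_j$.

\paragraph{Soundness.}
Define
\[
B_j=\{F_j(Y):\err_\bs(Y)\le R\}.
\]
This set is determined at the start of stage $j$. It satisfies $|B_j|\le|\FF|^{2R}$ and $B_{j+1}=\fold_{c_{j+1}}(B_j)$. For $j<\kappa$, define the set of exceptional matrices
\[
E_j=\{Z:\fold_c(Z)\in\fold_c(B_j)\text{ for at least two values }c\in\FF\}.
\]
By \eqref{eq:twofolds}, a member of $E_j$ is determined by two coefficients and two members of $B_j$. Hence $|E_j|\le|\FF|^{4R+2}$. We use two events:
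\begin{itemize}
\item $\mathsf{Far}_j$: no member of $B_j$ satisfies $\Gamma_j$.
\item $\mathsf{Caught}_j$: for no $U\in\FF^{g\times w}$ with at most $\rho w$ errors, counted from the configurations $(s_i)_{i\in I_j}$, does $F_j(U)$ match $\Delta_j$.
\end{itemize}
By assumption, $\mathsf{Far}_0$ holds. If $\mathsf{Caught}_j$ holds for some $j$, then the output is $\rho w$-far, because a matrix with at most $\rho w$ errors has at most that many in block $j$. We need two claims.

\begin{claim}\label{clm:sample}
Let $Z\notin B_j$ be fixed before $I_j$ and the key of $\Delta_j$ are sampled. Except with probability $2\eta$, the following holds: if $\Delta_j$ is the true fingerprint of $Z_{I_j}$, then $\mathsf{Caught}_j$ occurs.
\end{claim}

\begin{claim}\label{clm:fold}
Suppose that no member of $E_j$ satisfies $\Gamma_j^+$ and that the checks in Step 1(c) pass. Then $\mathsf{Far}_{j+1}$ holds for all but at most one value of $c_{j+1}$.
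\end{claim}

Assume the claims for the moment, and consider a stage $j<\kappa$ at which $\mathsf{Far}_j$ holds. The fingerprint in Step 1(a) is injective on $E_j$ except with probability
\[
|E_j|^2\,|\FF|^{-t/2}\le|\FF|^{8R+4-13R}\le\eta.
\]
Suppose it is injective. Then at most one matrix $Z^*\in E_j$ satisfies both $\Gamma_j$ and that fingerprint. If $Z^*$ exists, it is fixed before Step 1(b), and $\mathsf{Far}_j$ implies $Z^*\notin B_j$. There are two cases.
\begin{itemize}
\item If $Z^*$ exists and $\Delta_j$ is the true fingerprint of $Z^*_{I_j}$, then $\mathsf{Caught}_j$ holds, unless the bad event of Claim~\ref{clm:sample} occurs.
\item Otherwise, no member of $E_j$ satisfies $\Gamma_j^+$. By Claim~\ref{clm:fold}, the verifier rejects or $\mathsf{Far}_{j+1}$ holds, except with probability $1/|\FF|\le\eta$.
\end{itemize}
Thus, except with probability $4\eta$, stage $j$ ends in rejection, $\mathsf{Caught}_j$, or $\mathsf{Far}_{j+1}$.

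If $\mathsf{Far}_\kappa$ holds, then any column that passes the check in Step 2 lies outside $B_\kappa$. The verifier computes $\Delta_\kappa$ correctly, so Claim~\ref{clm:sample} gives $\mathsf{Caught}_\kappa$ except with probability $2\eta$. A union bound over the $\kappa+1\le h$ stages gives the error $4h\eta$. We now prove the claims.

\begin{proof}[Proof of Claim~\ref{clm:sample}]
For each row $i$, let
\[
d_i=\min\{\err_{s_i}(u):u\in\FF^w,\ F_j(u)=Z_i\}.
\]
Since $F_j$ is surjective, $0\le d_i\le w$. The minimizing rows together form a matrix that folds to $Z$, so $Z\notin B_j$ gives $\sum_i d_i>R$. The sum $D=\sum_{i\in I_j}d_i$, taken with multiplicity, has independent terms in $[0,w]$ and mean $\mu>gR/K=2\rho w$. By the Chernoff bound,
\[
\Pr[D\le\rho w]\le\Pr[D\le\mu/2]\le e^{-\mu/(8w)}\le e^{-\rho/4}\le\eta.
\]
Suppose $D>\rho w$. Every $U$ with $F_j(U)=Z_{I_j}$ has at least $D$ errors. So each of the at most $|\FF|^{2\rho w}$ matrices $U$ with at most $\rho w$ errors has $F_j(U)\ne Z_{I_j}$. By Lemma~\ref{lem:fingerprint}, the fresh key separates $Z_{I_j}$ from all these folds except with probability $|\FF|^{2\rho w-13R}\le\eta$.
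\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:fold}]
Suppose that $\mathsf{Far}_{j+1}$ fails for two values $c\ne c'$. Then some $W\in\fold_c(B_j)$ satisfies the claims produced with $c$, and some $W'\in\fold_{c'}(B_j)$ satisfies those produced with $c'$. By \eqref{eq:twofolds}, there is a matrix $Z$ with $\fold_c(Z)=W$ and $\fold_{c'}(Z)=W'$. This matrix belongs to $E_j$.

Take any claim $(a,(\alpha_1,\alpha'),v)$ in $\Gamma_j^+$. Let $v_0,v_1$ be the values the prover sent for it, and put $p_b=\sum_i a_i\widehat{Z^b_i}(\alpha')$. The equation
\[
(1-X)p_0+Xp_1=(1-X)v_0+Xv_1
\]
holds at $X=c$ and at $X=c'$, so it holds identically. Set $X=\alpha_1$. The left side is $\sum_i a_i\widehat{Z_i}(\alpha_1,\alpha')$, and the right side is $v$ by the check in Step 1(c). Hence $Z$ satisfies every claim in $\Gamma_j^+$, a contradiction.
\end{proof}

\paragraph{Efficiency.}
Each stage adds $2t$ claims, and folding does not increase their number. There are thus $\tO(w)$ claims throughout. The sampled indices and the last column take $\tO(K)$ bits. The verifier stores the weights of fingerprint claims implicitly, by the row list and $\beta$.

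In Step 2, the $t$ claims descending from one fingerprint are evaluations of a single univariate polynomial of degree less than $K$, whose coefficients are entries of $Z$. Fast multipoint evaluation \cite{vzGG13} checks them in time $\tO(t+K)$. There are $O(h)$ such groups, and $O(\log T)$ other claims that take time $\tO(K)$ each. Writing $\bs'$ takes time $\tO(KS)$.

Finally, $\Psi'$ is described by the $\Delta_j$ and the coefficients $c_j$. It is efficient because each of its conditions is a linear claim at a point of the form $(c_1,\ldots,c_j,\alpha)$.
\end{proof}

\subsection{The Full Protocol}\label{sec:full}

\begin{figure}[htbp]
\fbox{\begin{minipage}{0.97\linewidth}
\underline{\textbf{Doubly-efficient proof for fully adaptive queries}}\\[4pt]
\textbf{Input:} Both parties have $x$ and access to $O$.\\[4pt]
\textbf{Parameters:} $K$ is the largest power of two at most $1/(\eps h)$. Initially $w=\ell/K$.\\[4pt]
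\textbf{The protocol:}
\begin{enumerate}[itemsep=2pt]
\item The prover sends $\bs=(s_1,\ldots,s_K)$, where $s_i$ is the configuration of $M^O(x)$ at query $(i-1)w+1$. Let $\Psi(Y)$ assert that, when $M(x)$ receives the rows of $Y$ in order as its answers, it passes through these checkpoints and accepts.
\item While $w>1$:
\begin{enumerate}[itemsep=2pt]
\item Run $\Amp$ on $(\bs,\Psi)$, with $q=\lceil3/\eps\rceil$ in the first iteration and $q=K$ in later ones.
\item Run $\Shr$ on the result, obtaining $(\bs',\Psi')$ with $K/2$ rows.
\item For each row $i$, the prover sends the configuration $s_i''$ reached from $s_i'$ after $w/2$ correct answers. Set $\bs=(s_1',s_1'',\ldots,s_{K/2}',s_{K/2}'')$.
\item For $Y\in\FF^{K\times(w/2)}$, let the new $\Psi(Y)$ assert that the run from $s_i'$ on $Y_{2i-1}$ ends at $s_i''$ for every $i$, and that the matrix whose $i$th row is $(Y_{2i-1},Y_{2i})$ satisfies $\Psi'$. Replace $w$ by $w/2$.
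\end{enumerate}
\item Run $\Lin(\Psi)$ with error $\eta$. The verifier queries the oracle to obtain the honest column $(O(\qry(s_i)))_{i\in[K]}$, and accepts if it satisfies the resulting claims.
\end{enumerate}
\end{minipage}}
\caption{The protocol of Theorem~\ref{thm:main} when $1/\eps\ge2h^2$}\label{fig:main}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $1/\eps<2h^2$. Then $\ell=\tO(\eps\ell)$, so the prover can send the entire answer string $y$. The verifier samples $\lceil3/\eps\rceil$ positions, obtains their queries from the prover, and checks the answers in $y$ against $O$. The parties run $\Lin$ on the assertion that $y$ is accepting and induces these queries, and the verifier evaluates the resulting claims on $y$. The soundness error is at most $e^{-3}+\eta<1/3$, and the costs are as stated.

Now suppose $1/\eps\ge2h^2$, and use the protocol in Figure~\ref{fig:main}. We have $2h\le K\le\ell/h$, and the initial width is less than $2h\eps\ell$. There are fewer than $h$ iterations.

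\paragraph{Completeness.}
If $M^O(x)=1$, the initial instance is true. Lemmas~\ref{lem:amplify} and~\ref{lem:shrink} preserve this, and so does splitting rows at their correct midpoints. The honest column therefore passes Step 3.

\paragraph{Soundness.}
Suppose that $M^O$ $\eps$-robustly rejects $x$. A matrix satisfying the initial test gives an accepting answer string that passes through all the checkpoints. The matrix and the string then have the same errors. So the initial instance is $\eps\ell$-far, whichever checkpoints the prover sends. By Lemma~\ref{lem:amplify}, the first call to $\Amp$ rejects or gives an $R$-far instance, except with probability $e^{-3}+2\eta$.

Consider an iteration of width $w$ in which $\Amp$ gives an $R$-far instance. Except with probability $4h\eta$, $\Shr$ rejects or gives a $\rho w$-far instance. Splitting preserves this distance. Indeed, if $Y$ satisfies the new test, then each run on $Y_{2i-1}$ ends where the run on $Y_{2i}$ begins. Joining these rows thus gives a matrix that satisfies $\Psi'$ and has the same number of errors.

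The next instance is therefore $\rho w$-far and has $Kw/2$ cells. If there is another iteration, its call to $\Amp$ has $q=K$ and error at most $e^{-2\rho}+2\eta\le3\eta$. If there is not, the honest column violates $\Psi$, and Step 3 accepts with probability at most $\eta$. In total, the verifier accepts with probability at most
\[
e^{-3}+h(3\eta+4h\eta)+\eta\le e^{-3}+8h^2\eta<1/3.
\]

\paragraph{Efficiency.}
The verifier makes at most $\lceil3/\eps\rceil+hK=O(1/\eps)$ oracle queries. The test output by $\Shr$ does not refer to earlier tests, so every test passed to $\Amp$ or to Step 3 is efficient and has a description of length $\tO(w+KS)$. Throughout, $w=\tO(\eps\ell)$ and $K,q=O(1/\eps)$. Each iteration therefore has communication $\tO(\eps\ell+S/\eps)+\Lambda$, verifier time larger by $\tO(n)$, and $\polylog(T)$ rounds. Summing over fewer than $h$ iterations gives the stated bounds.

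The prover runs $M^O(x)$ once. Every row it later needs is a segment of that run, and all remaining work takes time $\poly(T)$.
\end{proof}

\begin{remark}[Tests of the whole run]
The initial test may also impose any efficient test on the entire answer string, with two-way access to it. The proof is unchanged. Thus the final verdict may be made by a small-space judge that rereads the agent's full record.
\end{remark}

\begin{remark}[Query complexity]
For $1/\ell\le\eps<1$, an $\eps$-protocol needs $\Omega(1/\eps)$ verifier queries in general. Consider the machine that queries $\ell$ distinct points and accepts if all answers are zero. Change the all-zero oracle at $\lfloor\eps\ell\rfloor+1$ random points among these. The machine now $\eps$-robustly rejects. If the prover acts as for the all-zero oracle, a $q$-query verifier sees a change with probability at most $2\eps q$, and this must be at least $1/3$.
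\end{remark}

\section{Improving the Tradeoff Is Equivalent to Batching NP}\label{sec:equiv}

Call $M$ \emph{step-efficient} if there is a polynomial $\tau$ such that $M$ takes at most $\tau(S)$ steps before its first query, between consecutive queries, and after its last query, and $T\le(\ell+1)\tau(S)$.

Fix a constant $\eps\in(0,1)$. For a step-efficient machine and $a\in[0,1/2]$, apply Theorem~\ref{thm:main} with proximity $\min\{\eps,\ell^{-a}\}$ and $\gamma=1/2$. This gives an $\eps$-protocol with $O(\ell^a)$ queries and $\ell^{1-a}\poly(S)$ communication. We now characterize when the sum of the two exponents can be less than one. In this section, communication counts only the bits sent by the prover.

\begin{definition}[Batch proof]
A \emph{batch proof with polynomial savings} for an $\NP$ relation $\mathcal R$ is an interactive protocol on instances $x_1,\ldots,x_k\in\bin^{n_0}$ with the following properties. The verifier and the honest prover, who is given witnesses, run in probabilistic time $\poly(k,n_0)$. Given any valid witnesses, the prover convinces the verifier with probability at least $2/3$. If some $x_i$ has no witness, no prover, however powerful, succeeds with probability more than $1/3$. For some constant $\delta>0$, the prover sends at most $k^{1-\delta}\poly(n_0)$ bits.
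\end{definition}

\begin{theorem}\label{thm:equiv}
For every constant $\eps\in(0,1)$, the following are equivalent.
\begin{enumerate}
\item For every step-efficient oracle machine, there are constants $a,b\ge0$ with $a+b<1$ and an $\eps$-protocol in which both parties run in time $\poly(T)$, the verifier makes at most $\ell^a\poly(S)$ queries, and the prover sends at most $\ell^b\poly(S)$ bits.
\item Every $\NP$ relation has a batch proof with polynomial savings.
\end{enumerate}
\end{theorem}

\subsection{From Oracle Protocols to Batch Proofs}

\begin{proof}[Proof that (1) implies (2)]
Let $\mathcal R$ have witnesses of length $m=\poly(n_0)$. Define a machine $M$ whose input consists of parameters $k,n_0,B$ and instances $x_1,\ldots,x_k$. For each $i$ in turn, it computes the bits
\[
\omega_{i,j}=\bigoplus_{p=1}^B O(i,j,p)\qquad(j\in[m]),
\]
checks whether $(x_i,\omega_i)\in\mathcal R$, and erases $\omega_i$. It accepts at the end if all checks passed. This machine is step-efficient, with $\ell=kmB$ and $S=\poly(n_0,\log\ell)$. Let $(\mathcal P,\mathcal V)$ be its protocol from (1), with query bound $q$.

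Put $\mu=n_0+\log k+2$ and choose $B=\lceil k^{a/(1-a)}\mu^{D}\rceil$ for a constant $D$. Then $B^{1-a}\ge k^a\mu^{D(1-a)}$, while $S\le(D\mu)^{O(1)}$ with an exponent independent of $D$. Taking $D$ large enough gives
\[
q\le(kmB)^a\poly(S)\le B/10
\qquad\text{and}\qquad
\ell\le k^{1/(1-a)}\poly(\mu).
\]
We identify a string $X\in\bin^\ell$ with the oracle that equals $X$ on the triples $(i,j,p)$ and is zero elsewhere. The batch proof is as follows.
\begin{enumerate}
\item The verifier sends a uniform $X\in\bin^\ell$.
\item For each block $(i,j)$ whose parity differs from bit $j$ of the $i$th witness, the prover privately flips a uniformly random bit of the block. Call the result $X'$.
\item The prover runs $\mathcal P$ with oracle $X'$, and the verifier runs $\mathcal V$ with oracle $X$.
\end{enumerate}

\paragraph{Completeness.}
The machine accepts with oracle $X'$. Condition on $X'$, and consider one block. The event that $X$ agreed with $X'$ on this block has prior weight $2^{-B}$. For each position $p$, the event that the block was obtained by flipping $p$ has weight $2^{-B}/B$. So, given $X'$, each position was flipped with probability $1/(2B)$.

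Consider the execution in which both parties use $X'$. It accepts with probability at least $2/3$, and it depends only on $X'$ and the coins of $\mathcal P$ and $\mathcal V$. Its verifier therefore queries a flipped position with probability at most $q/(2B)\le1/20$. If it does not, the actual execution with the same coins is identical. Hence the batch verifier accepts with probability at least $2/3-1/20$.

\paragraph{Soundness.}
If some $x_i$ has no witness, $M$ rejects every answer string. It thus $\eps$-robustly rejects with every oracle $X$. For each fixed $X$, the verifier accepts with probability at most $1/3$.

\paragraph{Efficiency.}
Both parties run in time $\poly(k,n_0)$. The prover sends at most
\[
\ell^b\poly(S)\le k^{b/(1-a)}\poly(n_0,\log k)
\]
bits. Since $b/(1-a)<1$, this is at most $k^{1-\delta}\poly(n_0)$ for some $\delta>0$. A constant number of sequential repetitions, with a majority decision, gives the required error bounds.
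\end{proof}

\subsection{From Batch Proofs to Oracle Protocols}

\begin{proof}[Proof that (2) implies (1)]
Let $M$ be step-efficient. A segment of at most $w$ queries moves the input head by at most $w\tau(S)$ cells. Define an $\NP$ relation whose instances specify $w$ and $S$ in unary, a segment length $w'\le w$, two configurations $s,s'$, and the input cells within that distance of the head position in $s$. A witness is a string of $w'$ answers that takes $M$ from $s$ to $s'$ within its space and per-query time bounds. We pad instances to a common length $\poly(w,S)$.

By (2), a batch of $k$ such instances can be proved with $O(k^{1-\delta}(wS)^C)$ bits, for constants $\delta\in(0,1)$ and $C\ge1$. Set $\beta=\delta/(2C)$ and $w=\lceil\ell^\beta\rceil$. Divide the run into $k=\lceil\ell/w\rceil$ segments of lengths $w_1,\ldots,w_k\le w$. The protocol is as follows.
\begin{enumerate}
\item The prover sends the boundary configurations $s_0,\ldots,s_k$. The verifier checks that $s_0$ is the first query configuration of $M(x)$ and that $s_k$ is accepting.
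\item The parties run the batch proof for the $k$ statements that some $w_i$ answers lead from $s_{i-1}$ to $s_i$.
\item The following test is repeated $\lceil3/\eps\rceil$ times in sequence. The verifier picks segment $i$ with probability $w_i/\ell$, and the prover sends a witness for it. The verifier checks the witness, picks a uniform position in it, and compares that answer with the oracle. It rejects if either check fails.
\end{enumerate}

\paragraph{Completeness.}
The true answers provide witnesses for all segments and pass every test in Step 3. Only the batch proof can fail, and it does so with probability at most $1/3$.

\paragraph{Soundness.}
Suppose that $M^O$ $\eps$-robustly rejects $x$ and that Step 1 passes. If some segment has no witness, Step 2 accepts with probability at most $1/3$. Otherwise, let $d_i$ be the least number of errors in a witness for segment $i$. Concatenating minimizing witnesses gives an accepting answer string, so $\sum_i d_i>\eps\ell$. Whatever witness the prover sends, each test rejects with probability at least
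\[
\sum_i\frac{w_i}{\ell}\cdot\frac{d_i}{w_i}>\eps.
\]
All tests pass with probability at most $e^{-3}<1/3$.

\paragraph{Efficiency.}
Both parties run in time $\poly(T)$, and the verifier makes $O(1)$ oracle queries. The prover sends
\[
O\big(kS+k^{1-\delta}(wS)^C+w\big)\le\ell^{1-\beta}\poly(S)
\]
bits, using $\beta\le\delta/2\le1/2$. This proves (1) with $a=0$ and $b=1-\beta$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For robust computations of small space, a single untrusted prover can certify a fully sequential run with the same dependence on $\eps$ and $\ell$ that was known for nonadaptive queries. For $\eps$-protocols and step-efficient machines, a polynomial improvement of the resulting tradeoff is equivalent to statistically sound batch proofs for $\NP$. Several questions remain.

\begin{itemize}
\item \textbf{Using robustness on accepted inputs.} The machine in our reduction to batch proofs rejects robustly but does not accept robustly. Can a protocol beat the tradeoff if it is only required to be complete on robustly accepted inputs?

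\item \textbf{Dependence on space.} Checkpoints contribute $S/\eps$ to the communication. We do not know whether this is necessary when the queries are much shorter than the machine's memory.

\item \textbf{Practical provers.} Our prover has polynomial overhead, both from the fingerprints and from oracle-free delegation. Can the same tradeoff be achieved with a nearly linear-time prover?
\end{itemize}

\end{document}
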